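\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\mJ{\mathcal{J}}
\def\Uad{\mathcal{U}_{ad}}
\def\Ueta{\mathcal{U}^{\eta}_{ad}}
\def\ou{\bar{u}}\def\oy{\bar{y}}\def\oa{\bar{a}}\def\ob{\bar{b}}
\def\ophi{\bar{\varphi}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of H\"older Stability for Bang-Bang Control Problems of Semilinear Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We give a short proof of the theorem of Qui and
Wachsmuth on local H\"older stability in $L^1$ of bang-bang controls under
linear perturbations. The exponent and the hypotheses are the original ones: a
monotone semilinear elliptic equation in dimension at most three, the
second-order condition of Casas, and a power bound for the measure of the set
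where the adjoint state is small. We first subtract the two optimality systems
and test once, which gives a Lipschitz estimate for the adjoint state in
$L^\infty$. The H\"older estimate then follows by comparing signs. The same
argument shows that the perturbed problem has local solutions near the
reference control when the perturbation is small.

\section{Introduction}

This paper is concerned with the stability of bang-bang solutions of the
optimal control problem
\begin{equation}\label{P}
\begin{cases}
 {\rm Minimize}\quad J(u)=\displaystyle\int_\Omega L\big(x,y_u(x)\big)dx\\
 {\rm subject\ to}\quad u\in\Uad:=\{u\in L^\infty(\Omega):\alpha\leq u\leq\beta\ \mbox{a.e. in}\ \Omega\},
\end{cases}
\end{equation}
in which the state $y_u$ is determined by the semilinear elliptic equation
\begin{equation}\label{State}
 Ay+f(x,y)=u\ \ \mbox{in}\ \Omega,\qquad y=0\ \ \mbox{on}\ \Gamma.
\end{equation}
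A parameter $e=(e_J,e_y)\in E:=L^2(\Omega)\times L^2(\Omega)$, with norm
$\|e\|_E=\|e_J\|_{L^2(\Omega)}+\|e_y\|_{L^2(\Omega)}$, gives rise to the
perturbed problem
\begin{equation}\label{Pe}
\begin{cases}
 {\rm Minimize}\quad \mJ(u,e)=J(u+e_y)+(e_J,y_{u+e_y})_{L^2(\Omega)}\\
 {\rm subject\ to}\quad u\in\Uad.
\end{cases}
\end{equation}

Let the data satisfy the assumptions of Section~\ref{SecPre}, and let $\ou$ be
a local solution of \eqref{P} with adjoint state $\ophi$. Suppose that the
second-order condition of Casas \cite{Cas12} holds at $\ou$ and that the set
$\{|\ophi|\leq\varepsilon\}$ has measure at most $K\varepsilon^\gamma$ for all
$\varepsilon>0$. The main theorem of Qui and Wachsmuth
\cite[Theorem~4.5]{QW} asserts that
$$\|u_e-\ou\|_{L^1(\Omega)}\leq\varrho\|e\|_E^\gamma$$
for all KKT points $u_e$ of \eqref{Pe} in a fixed $L^2$-neighborhood of $\ou$.
We give a short proof of this result, see Theorem~\ref{ThmMain}. Under the same
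hypotheses, the existence of nearby local solutions for small $e$
\cite[Theorem~4.4]{QW} becomes a consequence, see Theorem~\ref{ThmExist}.

The proof in \cite{QW} rests on three ingredients:
\begin{itemize}
\item[(i)] the growth inequality
 $J'(\ou)(u-\ou)\geq\kappa\|u-\ou\|_{L^1(\Omega)}^{1+1/\gamma}$;
\item[(ii)] a mean value expansion of $J'$, with lemmas that compare the
 linearized states and $J''$ at an intermediate control with those at $\ou$;
\item[(iii)] a splitting of $u_e-\ou$ into a critical direction and a
 remainder, whose quadratic and mixed terms are controlled through an estimate
 for equations with $L^1$ data.
\end{itemize}
We need none of them. The only estimate taken from elliptic theory is the
classical $L^\infty$ bound for linear equations. The second-order condition is
used once, to show that the adjoint state moves by at most $C\|e\|_E$. The
control can then change only on $\{|\ophi|\leq C\|e\|_E\}$, and the hypothesis
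on $\ophi$ is exactly a bound for the measure of this set.

Several ideas in the proof come from earlier work. The closest argument is that
of P\"orner and Wachsmuth for the Tikhonov regularization error
\cite[proof of Theorem~4.4]{PW}. They observed that the difference of two
stationary controls is itself a critical direction once the adjoint states are
uniformly close. This avoids (iii), but their proof keeps (i) and (ii).
Estimating the error of a bang-bang control through the uniform error of the
adjoint state is the device of Deckelnick and Hinze \cite{DH}, who studied the
discretization of a problem with a linear state equation. Testing the
difference of two optimality systems is classical for linear-quadratic
problems, and the comparisons of states, linearized states and adjoint states
in Step~1 below have counterparts in \cite{Cas12,CDJ,PW}. Our contribution is
to combine these ideas so that (i) and (ii) disappear as well.

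Stability of optimal states in the absence of a Tikhonov term is also known.
It was studied by Casas, Ryll and Tr\"oltzsch \cite{CRT} for a parabolic
system, and Lipschitz estimates for elliptic problems were obtained by Casas,
Dom\'inguez Corella and Jork \cite{CDJ}. Thus the interest of our intermediate
Theorem~\ref{ThmAdj} lies in its proof. The paper \cite{CDJ} and the work of
Dom\'inguez Corella, Jork and Veliov \cite{DJV} also treat stability of
controls, under weaker hypotheses and for wider classes of perturbations than
\cite{QW}. They assume a joint growth of the first and second variations, which
in the present setting has first to be derived from the hypotheses above. We do
not claim their generality.

\section{Preliminaries}\label{SecPre}

We work in the setting of \cite{QW}. Thus $\Omega\subset\R^N$ with
$N\in\{1,2,3\}$, the bounds $\alpha\leq\beta$ belong to $L^\infty(\Omega)$, and
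$L,f:\Omega\times\R\to\R$ are Carath\'eodory functions, twice continuously
differentiable in the second variable. Primes on $L$ and $f$ denote derivatives
in that variable, and the argument $x$ is usually omitted. We write
$\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $1\leq s\leq\infty$, and
$(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The Lebesgue measure of
a set $B$ is $|B|$. Pointwise statements are meant for almost every $x$.

\medskip
\textbf{(A1)} We have $f'\geq0$, and $f(\cdot,0)\in L^{\bar s}(\Omega)$ for
some $\bar s>N/2$. For each $M>0$, the functions $f'$ and $f''$ are bounded on
$\Omega\times[-M,M]$, and $f''(x,\cdot)$ has a modulus of continuity on
$[-M,M]$ that is independent of $x$.

\textbf{(A2)} We have $L(\cdot,0)\in L^1(\Omega)$. For each $M>0$, on
$\Omega\times[-M,M]$ the function $|L'|$ is dominated by some
$\psi_M\in L^{\bar s}(\Omega)$ and $L''$ is bounded. Moreover, $L''(x,\cdot)$
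has a modulus of continuity on $[-M,M]$ that is independent of $x$.

\textbf{(A3)} The set $\Omega$ is a bounded Lipschitz domain with boundary
$\Gamma$, and
$Ay=-\sum_{i,j=1}^N\partial_{x_j}(a_{ij}\partial_{x_i}y)$, where the matrix of
coefficients $a_{ij}\in C(\bar\Omega)$ is uniformly positive definite.

\medskip
All equations below are understood weakly in $H^1_0(\Omega)$, and $A^*$ is the
adjoint of $A$. The following textbook facts fix the notation, see
\cite[Chapter~4]{Tro}. For $u\in L^2(\Omega)$, equation \eqref{State} has
exactly one solution $y_u\in H^1_0(\Omega)\cap C(\bar\Omega)$. The functional
$\mJ(\cdot,e)$ is differentiable with $\mJ'_u(u,e)v=(\varphi_{u,e},v)$, where
the adjoint state $\varphi_{u,e}\in H^1_0(\Omega)\cap C(\bar\Omega)$ solves
\begin{equation}\label{Adj}
 A^*\varphi+f'(y_{u+e_y})\varphi=L'(y_{u+e_y})+e_J.
\end{equation}
Given a reference control $\ou\in\Uad$, we set
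$$\oy=y_{\ou},\qquad\ophi=\varphi_{\ou,0},\qquad
  \oa=f'(\oy),\qquad\ob=L''(\oy)-\ophi f''(\oy).$$
Then, for $v\in L^2(\Omega)$,
\begin{equation}\label{Hess}
 J''(\ou)v^2=(\ob z_v,z_v),\qquad\mbox{where}\quad Az_v+\oa z_v=v.
\end{equation}

We shall use the classical bound of Stampacchia in the following form.

\begin{Lemma}\label{LemLin}{\rm(See \cite[Th\'eor\`eme~4.2]{Sta})}
Under {\rm\textbf{(A3)}} there is a constant $c_0$, depending only on $\Omega$
and $A$, with the following property. If $0\leq a\in L^\infty(\Omega)$,
$g\in L^2(\Omega)$, and $\zeta\in H^1_0(\Omega)$ solves $A\zeta+a\zeta=g$ or
$A^*\zeta+a\zeta=g$, then
$$\|\zeta\|_2+\|\zeta\|_\infty\leq c_0\|g\|_2.$$
\end{Lemma}

For $N=2,3$, the independence of $c_0$ from $a$ is stated explicitly in
\cite[Lemma~2.2]{CDJ}. For $N=1$, the lemma is the energy estimate combined
with the embedding $H^1_0(\Omega)\hookrightarrow L^\infty(\Omega)$.

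\section{Optimality conditions and a sign lemma}

A control $u_e\in\Uad$ is a \emph{KKT point} of \eqref{Pe} if
$(\varphi_{u_e,e},u-u_e)\geq0$ for all $u\in\Uad$. From now on, $\ou$ is a
fixed KKT point of the unperturbed problem, that is,
\begin{equation}\label{VI}
 (\ophi,u-\ou)\geq0,\quad\forall u\in\Uad.
\end{equation}
Every local solution of \eqref{P} has this property.

Two further hypotheses on $\ou$ are made in \cite{QW}. For $\tau>0$, let
$C^\tau_{\ou}$ be the cone of all $v\in L^2(\Omega)$ such that
$$v\geq0\ \mbox{on}\ \{\ou=\alpha\},\qquad v\leq0\ \mbox{on}\ \{\ou=\beta\},\qquad
  v=0\ \mbox{on}\ \{|\ophi|>\tau\}.$$
The first hypothesis is the second-order condition of \cite{Cas12}: for some
$\delta>0$ and $\tau>0$,
\begin{equation}\label{SSC}
 J''(\ou)v^2\geq\delta\|z_v\|_2^2,\quad\forall v\in C^\tau_{\ou}.
\end{equation}
The second is the following one, whose exponent is called \ae\ in \cite{QW}.

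\medskip
\textbf{(A4.$\gamma$)} There are $K>0$ and $\gamma>0$ such that
$\big|\{|\ophi|\leq\varepsilon\}\big|\leq K\varepsilon^\gamma$ for all
$\varepsilon>0$.

\medskip\noindent
Letting $\varepsilon\downarrow0$ shows that this inequality also holds for
$\varepsilon=0$.

We treat KKT points and minimizers over a ball together. For $\eta>0$, put
$\Ueta=\{u\in\Uad:\|u-\ou\|_2\leq\eta\}$, and call $u_e$
\emph{$\eta$-stationary} for the parameter $e$ if
\begin{equation}\label{VIe}
 u_e\in\Ueta\qquad\mbox{and}\qquad(\varphi_{u_e,e},u-u_e)\geq0,\quad\forall u\in\Ueta.
\end{equation}
Every KKT point of \eqref{Pe} with $\|u_e-\ou\|_2\leq\eta$ is
$\eta$-stationary. Since $\Ueta$ is convex, so is every minimizer of
$\mJ(\cdot,e)$ over $\Ueta$.

\begin{Lemma}\label{LemSign}
Suppose that {\rm\textbf{(A1)}-\textbf{(A3)}} and \eqref{VI} hold, and let
$u_e$ be $\eta$-stationary for $e$. Then $v=u_e-\ou$ and
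$p=\varphi_{u_e,e}-\ophi$ satisfy
$$(p,v)\leq0\qquad\mbox{and}\qquad v=0\ \mbox{on}\ \{|\ophi|>\|p\|_\infty\}.$$
\end{Lemma}
\begin{proof}
For every measurable $B\subset\Omega$, the controls $\ou+\chi_Bv$ and
$u_e-\chi_Bv$ belong to $\Ueta$. Inserting the first into \eqref{VI} and the
second into \eqref{VIe} gives
$\int_B\ophi v\,dx\geq0\geq\int_B\varphi_{u_e,e}v\,dx$. Hence
$\ophi v\geq0\geq\varphi_{u_e,e}v$ pointwise, and so
$$|\ophi||v|=\ophi v\leq-pv\leq\|p\|_\infty|v|.$$
Both assertions follow.
\end{proof}

\section{Stability under linear perturbations}

\subsection{Stability of adjoint states and KKT points}

We begin with the adjoint states. Assumption \textbf{(A4.$\gamma$)} is not
needed here.

\begin{Theorem}\label{ThmAdj}
Suppose that {\rm\textbf{(A1)}-\textbf{(A3)}} hold and that $\ou\in\Uad$
satisfies \eqref{VI} and \eqref{SSC}. Then there are $\eta>0$ and $C>0$ such
that
$$\|\varphi_{u_e,e}-\ophi\|_\infty\leq C\|e\|_E$$
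whenever $\|e\|_E\leq\eta$ and $u_e$ is $\eta$-stationary for $e$.
\end{Theorem}
\begin{proof}
Let $\eta\in(0,1]$, to be chosen below. The letter $c$ denotes constants
independent of $\eta$, $e$ and $u_e$. Write
$$y_e=y_{u_e+e_y},\quad v=u_e-\ou,\quad w=y_e-\oy,\quad
  p=\varphi_{u_e,e}-\ophi,\quad z=z_v.$$

\emph{Step 1: Subtracting the equations.} The state and adjoint equations give
\begin{equation}\label{Diff}
 Aw+aw=v+e_y,\qquad A^*p+f'(y_e)p=bw+e_J,
\end{equation}
with the bounded coefficients
$$a=\int_0^1f'(\oy+tw)\,dt\geq0,\qquad
  b=\int_0^1\big(L''(\oy+tw)-\ophi f''(\oy+tw)\big)\,dt.$$
By Lemma~\ref{LemLin}, $\|w\|_\infty\leq2c_0\eta$. Therefore \textbf{(A1)} and
\textbf{(A2)}, with $M=\|\oy\|_\infty+2c_0$, yield $\|b\|_\infty\leq c$ and
\begin{equation}\label{Coef}
 \|a-\oa\|_\infty+\|f'(y_e)-\oa\|_\infty+\|b-\ob\|_\infty\leq\omega(\eta),
\end{equation}
where $\omega$ is a bounded function, independent of $e$ and $u_e$, with
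$\omega(\eta)\to0$ as $\eta\to0$. We apply Lemma~\ref{LemLin} first to
$A(w-z)+a(w-z)=e_y+(\oa-a)z$ and then to the equation for $p$, and obtain
\begin{align}
 \|w-z\|_2&\leq c\big(\|e\|_E+\omega(\eta)\|z\|_2\big),\label{EstW}\\
 \|p\|_2+\|p\|_\infty&\leq c\big(\|e\|_E+\|w\|_2\big)\leq c\big(\|e\|_E+\|z\|_2\big).\label{EstP}
\end{align}
It remains to show that $\|z\|_2\leq c\|e\|_E$.

\emph{Step 2: Testing with $z$.} Since $\|e\|_E\leq\eta$ and
$\|z\|_2\leq c_0\eta$, estimate \eqref{EstP} gives $\|p\|_\infty\leq\tau$ for
small $\eta$. Then $v$ vanishes on $\{|\ophi|>\tau\}$ by Lemma~\ref{LemSign}.
As $u_e\in\Uad$, it follows that $v\in C^\tau_{\ou}$.

The second equation in \eqref{Diff} can be written as
$$A^*p+\oa p=\ob z+r,\qquad r:=e_J+b(w-z)+(b-\ob)z+\big(\oa-f'(y_e)\big)p.$$
Test it with $z$ and use $Az+\oa z=v$. By Lemma~\ref{LemSign}, \eqref{Hess} and
\eqref{SSC},
$$0\geq(p,v)=(\ob z,z)+(r,z)\geq\delta\|z\|_2^2-\|r\|_2\|z\|_2.$$
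Estimating the terms of $r$ by \eqref{Coef}-\eqref{EstP}, we arrive at
$$\delta\|z\|_2\leq\|r\|_2\leq c\big(\|e\|_E+\omega(\eta)\|z\|_2\big).$$
Choose $\eta$ so small that also $c\,\omega(\eta)\leq\delta/2$ in this
inequality. Then $\|z\|_2\leq2c\delta^{-1}\|e\|_E$, and \eqref{EstP} completes
the proof.
\end{proof}

The next statement contains \cite[Theorem~4.5]{QW}.

\begin{Theorem}\label{ThmMain}
Suppose that {\rm\textbf{(A1)}-\textbf{(A3)}} hold. Let $\ou$ be a local
solution of \eqref{P}, or merely an element of $\Uad$ satisfying \eqref{VI},
for which \eqref{SSC} and {\rm\textbf{(A4.$\gamma$)}} hold. Then there are
$\eta>0$ and $\varrho>0$ such that
\begin{equation}\label{Holder}
 \|u_e-\ou\|_1\leq\varrho\|e\|_E^\gamma
\end{equation}
for every $e\in E$ and every $u_e$ that is $\eta$-stationary for $e$. In
particular, \eqref{Holder} holds for every KKT point $u_e$ of \eqref{Pe} with
$\|u_e-\ou\|_2\leq\eta$.
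\end{Theorem}
\begin{proof}
Take $\eta$ and $C$ from Theorem~\ref{ThmAdj}. If $\|e\|_E\leq\eta$, then
Lemma~\ref{LemSign} and \textbf{(A4.$\gamma$)} give
$$\big|\{u_e\neq\ou\}\big|\leq\big|\{|\ophi|\leq C\|e\|_E\}\big|\leq KC^\gamma\|e\|_E^\gamma.$$
If $\|e\|_E>\eta$, then
$|\{u_e\neq\ou\}|\leq|\Omega|\leq|\Omega|\eta^{-\gamma}\|e\|_E^\gamma$. In both
cases \eqref{Holder} follows, because $|u_e-\ou|\leq\|\beta-\alpha\|_\infty$.
\end{proof}

\subsection{Existence of local solutions of perturbed problems}

Theorem~\ref{ThmMain} applies to minimizers over $\Ueta$ before one knows that
the ball constraint is inactive. Hence \cite[Theorem~4.4]{QW} follows without
the growth estimate for $J$ and the strong convergence theorem of Visintin that
are used there.

\begin{Theorem}\label{ThmExist}
Under the assumptions of Theorem~\ref{ThmMain}, $\ou$ is a strict local
solution of \eqref{P} in the sense of $L^2(\Omega)$. For all sufficiently small
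$e$, problem \eqref{Pe} has a local solution $u_e$ in the sense of
$L^2(\Omega)$ that satisfies \eqref{Holder}, and $u_e\to\ou$ in $L^2(\Omega)$
as $e\to0$.
\end{Theorem}
\begin{proof}
Take $\eta$ from Theorem~\ref{ThmMain}. If $u_n\rightharpoonup u$ in
$L^2(\Omega)$, then $y_{u_n}\to y_u$ in $C(\bar\Omega)$, see
\cite[Theorem~2.1]{CdlRT}. By \textbf{(A2)}, the functional $\mJ(\cdot,e)$ is
therefore weakly sequentially continuous, and it has a minimizer over the
weakly sequentially compact set $\Ueta$. Every such minimizer $u_e$ is
$\eta$-stationary, so it satisfies \eqref{Holder} and
$$\|u_e-\ou\|_2^2\leq\|\beta-\alpha\|_\infty\,\varrho\,\|e\|_E^\gamma.$$
For $e=0$, this shows that $\ou$ is the only minimizer of $J$ over $\Ueta$. As
$e\to0$, it shows that $u_e\to\ou$ in $L^2(\Omega)$. Thus $\|u_e-\ou\|_2<\eta$
for small $e$, and then $u_e$ is a local solution of \eqref{Pe}.
\end{proof}

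\subsection*{Conclusion}

The H\"older stability theorem of \cite{QW} follows from the $L^\infty$ bound
for linear elliptic equations, a comparison of signs, and one test of the
adjoint equation. Its two hypotheses on $\ou$ have separate roles. The
second-order condition makes the adjoint state Lipschitz stable, and assumption
\textbf{(A4.$\gamma$)} turns this into a bound for the measure of the set where
the control changes.

\begin{thebibliography}{99}

\bibitem{Cas12}{\sc E. Casas}.
{\em Second order analysis for bang-bang control problems of PDEs},
SIAM J. Control Optim., 50 (2012), pp.~2355--2372.

\bibitem{CdlRT}{\sc E. Casas, J.~C. de los Reyes, F. Tr\"oltzsch}.
{\em Sufficient second-order optimality conditions for semilinear control
problems with pointwise state constraints},
SIAM J. Optim., 19 (2008), pp.~616--643.

\bibitem{CDJ}{\sc E. Casas, A. Dom\'inguez Corella, N. Jork}.
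{\em New assumptions for stability analysis in elliptic optimal control
problems}, arXiv:2205.03813 (2022).

\bibitem{CRT}{\sc E. Casas, C. Ryll, F. Tr\"oltzsch}.
{\em Second order and stability analysis for optimal sparse control of the
FitzHugh-Nagumo equation},
SIAM J. Control Optim., 53 (2015), pp.~2168--2202.

\bibitem{DH}{\sc K. Deckelnick, M. Hinze}.
{\em A note on the approximation of elliptic control problems with bang-bang
controls}, Comput. Optim. Appl., 51 (2012), pp.~931--939.

\bibitem{DJV}{\sc A. Dom\'inguez Corella, N. Jork, V. Veliov}.
{\em Stability in affine optimal control problems constrained by semilinear
elliptic partial differential equations},
ESAIM Control Optim. Calc. Var., 28 (2022), Article 79.

\bibitem{PW}{\sc F. P\"orner, D. Wachsmuth}.
{\em Tikhonov regularization of optimal control problems governed by
semi-linear partial differential equations}, arXiv:1705.01427 (2017).

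\bibitem{QW}{\sc N.~T. Qui, D. Wachsmuth}.
{\em Stability for bang-bang control problems of partial differential
equations}, arXiv:1707.03698 (2017).

\bibitem{Sta}{\sc G. Stampacchia}.
{\em Le probl\`eme de Dirichlet pour les \'equations elliptiques du second
ordre \`a coefficients discontinus},
Ann. Inst. Fourier (Grenoble), 15 (1965), pp.~189--258.

\bibitem{Tro}{\sc F. Tr\"oltzsch}.
{\em Optimal Control of Partial Differential Equations. Theory, Methods and
Applications}, American Mathematical Society, Providence, RI, 2010.

\end{thebibliography}
\end{document}
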